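\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Memory, Look-ahead and Strategy-proofness in Facility Reallocation on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategy-proof mechanisms without money that move one facility along the real line over several stages. The social cost is the total distance to $n$ agents plus the distance the facility travels. De Keijzer and Wojtczak showed that following the median agent has competitive ratio $(n+4)/n$ for even $n$ and $(n+3)/(n+1)$ for odd $n$. They conjectured that no strategy-proof mechanism does better, and asked for a characterisation of the strategy-proof mechanisms.

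We prove the conjecture for all deterministic online mechanisms, and find the exact optimal ratio of these mechanisms for arbitrary positive agent weights. For offline mechanisms the conjecture is false. With unit weights and even $n$ the optimal deterministic ratio is exactly $(n+2)/n$, and one stage of look-ahead attains it. For odd $n\ge3$ it lies between $(n+5)/(n+3)$ and $(n+3)/(n+1)$.

We characterise deterministic strategy-proofness in two classes: anonymous and unanimous online mechanisms, and offline mechanisms that at each stage ignore the agents' names and stay within the range of their reports. In both, the strategy-proof mechanisms are the stage-wise phantom medians in which a change at one stage moves all other stages together by at most as much as that stage. Finally, for total agent weight $W$ and look-ahead $L$, the best strategy-proof ratio is $\Theta(1+1/(W(L+1)))$, with or without randomisation.
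\end{abstract}

\section{Introduction}

Locating one facility on a line is the standard example of a problem in which truthfulness is free. The median of the reported locations minimises the total distance to the agents, and no agent can pull it closer by lying. The alternatives are also understood: by the theorems of Moulin \cite{moulin} and of Border and Jordan \cite{bj}, every anonymous, unanimous and strategy-proof rule takes the median of the reports together with some fixed \emph{phantom} points.

De Keijzer and Wojtczak \cite{kw} asked what remains of this picture when the decision is repeated and changing it is costly. Think of an office with one thermostat. Each occupant has a preferred temperature that varies from hour to hour, and every adjustment wastes energy. A good schedule has inertia: when the occupants are evenly divided, it leaves the setting alone. But inertia invites manipulation, since an occupant may accept one uncomfortable hour in order to establish a setting that then survives all afternoon.

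Indeed, the optimal offline and online algorithms of \cite{kw} are both manipulable. The strategy-proof mechanism proposed there has no inertia at all, and simply follows the median agent. Its authors conjectured that its competitive ratio is the best possible. They also asked for a characterisation of the strategy-proof mechanisms, and for mechanisms that handle weighted agents. The difficulty is that strategy-proofness does not force a mechanism to treat the stages separately. As we will see, many strategy-proof mechanisms make real use of the past or the future.

The conjecture can be read as a statement about online mechanisms or about all mechanisms. For deterministic mechanisms we show that it is true in the first reading and false in the second. Remembering the past never improves the worst-case ratio of an online mechanism, whereas seeing a single stage ahead can.

\paragraph{Outline of this paper.}
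Section~\ref{sec:char} gives a multi-stage version of Moulin's theorem. We call a mechanism \emph{regular} if it sees only the multiset of reports of each stage and keeps the facility between the extreme reports. The regular strategy-proof mechanisms are exactly the stage-wise phantom medians that satisfy one damping inequality (Theorem~\ref{thm:char}). For online mechanisms, ordinary anonymity and unanimity suffice in place of regularity (Theorem~\ref{thm:charonline}).

Section~\ref{sec:online} proves that the weighted median is optimal among all deterministic online strategy-proof mechanisms, for all positive weights (Theorem~\ref{thm:online}). Section~\ref{sec:offline} treats offline mechanisms with unit weights. It gives a better mechanism for even $n$ and a matching lower bound, and it determines the ratio for odd $n\ge3$ to within $4/((n+1)(n+3))$. Table~\ref{tab} collects the results for unit weights. Section~\ref{sec:look} shows that the value of look-ahead becomes unbounded when moving the facility is expensive.

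\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Mechanisms & even $n$ & odd $n\ge3$\\\hline
all online & $\frac{n+4}{n}$ & $\frac{n+3}{n+1}$\\
regular offline & $\frac{n+2}{n}$ & $\frac{n+3}{n+1}$\\
all offline & $\frac{n+2}{n}$ & between $\frac{n+5}{n+3}$ and $\frac{n+3}{n+1}$
\end{tabular}
\caption{Optimal ratios of deterministic strategy-proof mechanisms for unit weights. The upper bounds $(n+4)/n$ and $(n+3)/(n+1)$ are from \cite{kw}.}\label{tab}
\end{table}

\subsection{Related Work}

Facility reallocation was introduced in \cite{kw}. Without incentives, the optimal online ratio found there is $1$ for even $n$ and $(n+2)/(n+1)$ for odd $n$. Later work has concentrated on algorithms for several facilities. Fotakis et al.~\cite{fotakis} gave a polynomial-time offline algorithm, and a competitive online algorithm for two facilities. Coester, Huang and Mitzenmacher \cite{chm} obtained an $O(k)$-competitive deterministic algorithm for $k$ facilities on the line, and randomised algorithms for general metrics. Wang et al.~\cite{wang} study a different multi-stage model, in which transient agents are served once. We are not aware of published progress on the conjecture or on the characterisation.

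With small agent weights the problem resembles page migration \cite{bs}. For any weights it is a case of online convex optimisation with switching costs on the line, which has a $2$-competitive algorithm if incentives are ignored \cite{bansal}.

Our questions belong to approximate mechanism design without money, initiated by Procaccia and Tennenholtz \cite{pt}. An agent's cost over $T$ stages is a Manhattan distance in $\R^T$. The classical multi-dimensional characterisations \cite{bj,bgs} allow much richer preferences, and conclude that the coordinates must be decided separately. That conclusion fails for the fixed Manhattan distance. Mechanisms for this distance are studied by Walsh \cite{walsh} and, on subsets of the binary cube, by Dokow et al.~\cite{dokow}.

We borrow three ideas from this literature. That a liar's loss in one coordinate can offset her gains in all others underlies the moving phantom mechanisms of Freeman et al.~\cite{freeman} for budget aggregation, and it gives the sufficiency half of Theorem~\ref{thm:char}. Lemma~\ref{lem:group} is the partial group strategy-proofness of Lu et al.~\cite{lu}. The median of medians in Section~\ref{sec:look} is the known mechanism for agents who control several points \cite{dekel,pt}.

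\section{Preliminaries}

Write $[T]=\{1,\dots,T\}$. A \emph{trajectory} is a vector $u=(u^1,\dots,u^T)\in\R^T$. For $S\subseteq[T]$ let $\bar S=[T]\setminus S$ and $\|u\|_S=\sum_{t\in S}|u^t|$, and put $\|u\|=\|u\|_{[T]}$. The trajectory $u_S$ equals $u$ on $S$ and $0$ elsewhere.

There are $n$ agents with fixed public weights $w_i>0$. We write $w(G)$ for the weight of a set $G$ of agents, and $W$ for the total weight. The basic problem has \emph{unit weights} $w_i=1$. An \emph{instance} consists of a number $T$ of stages, a starting location $y^0\in\R$, and a trajectory $x_i$ for each agent. The reports of Stage $t$ are $x^t=(x_1^t,\dots,x_n^t)$. A \emph{solution} is a trajectory $y$, and its movement and social cost are
\[
V(y)=\sum_{t=1}^T|y^t-y^{t-1}|,\qquad C(y)=V(y)+\sum_{i=1}^n w_i\|x_i-y\|.
\]
The minimum of $C$ is denoted by $\OPT$.

A \emph{mechanism} $f$ maps instances to solutions. Mechanisms are deterministic, except in the lower bound of Section~\ref{sec:look}. A mechanism has \emph{look-ahead $L$} if its location at Stage $t$ depends only on $T$, $y^0$ and the reports up to Stage $t+L$. It is \emph{online} if it has look-ahead $0$, so an online mechanism may know $T$. An \emph{offline} mechanism is unrestricted. Whenever we compare two instances, they share $T$ and $y^0$.

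A mechanism is \emph{$\rho$-competitive}, for $\rho\ge1$, if there is a constant $\beta\ge0$ such that $C(f(x))\le\rho\,\OPT+\beta$ on all instances. Its \emph{ratio} is the infimum of such $\rho$. Our upper bounds hold with $\beta=0$, which is the convention of \cite{kw}, and our lower bounds hold for every $\beta$.

A mechanism is \emph{strategy-proof} if
\[
\|x_i-f(x)\|\le\|x_i-f(\tilde x_i,x_{-i})\|\qquad\text{for all }x,\ i\text{ and }\tilde x_i .
\]
It is \emph{anonymous} if permuting the agents' trajectories does not change its output, and \emph{unanimous} if it outputs $a$ whenever all agents report the trajectory $a$. It is \emph{regular} if permuting the reports within any one stage does not change its output, and that output always satisfies $\min_i x_i^t\le y^t\le\max_i x_i^t$. Translating or reflecting the line preserves all these properties, so we may change coordinates in this way.

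A \emph{phantom median} is a map $\R^n\to\R$ that returns the median of its $n$ arguments and $n-1$ fixed points of $\R\cup\{\pm\infty\}$. When all arguments but one are fixed, it is the projection of the remaining argument onto a closed interval. We use the following single-stage theorem.

\begin{fact}[\cite{moulin,bj}]\label{fact}
A map $\R^n\to\R$ is anonymous, unanimous and strategy-proof for distance costs if and only if it is a phantom median.
\end{fact}

Our lower bounds treat a set $G$ of agents as one. Fix $T$, $y^0$ and the reports of all agents outside $G$. Let $g(a)$ be the output when every member of $G$ reports $a$. We call the image of $g$ the \emph{menu} of $G$. If $G$ is empty, then $g$ is constant.

\begin{lemma}\label{lem:group}
If $f$ is strategy-proof, then $\|a-g(a)\|\le\|a-u\|$ for every trajectory $a$ and every $u$ in the menu. In particular, $g(u)=u$ for every $u$ in the menu.
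\end{lemma}
\begin{proof}
Let $u=g(\tilde a)$, and switch the members of $G$ from $\tilde a$ to $a$ one at a time. By strategy-proofness for an agent with trajectory $a$, no switch increases the distance from $a$ to the output.
\end{proof}

\section{Strategy-proof Mechanisms}\label{sec:char}

We first describe how a strategy-proof mechanism may couple its stages. The weights play no role in this section.

\begin{definition}\label{def:damped}
A mechanism is a \emph{damped median mechanism} if the following two conditions hold for every Stage $s$.
\begin{enumerate}
\item When the reports of all other stages are fixed, the location $y^s$ is a phantom median of $x^s$.
\item If two instances differ only in the reports of Stage $s$, then their outputs $y$ and $\tilde y$ satisfy
\begin{equation}\label{eq:damped}
\sum_{t\ne s}|y^t-\tilde y^t|\le|y^s-\tilde y^s|.
\end{equation}
\end{enumerate}
\end{definition}

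\begin{theorem}\label{thm:char}
A mechanism is regular and strategy-proof if and only if it is a damped median mechanism.
\end{theorem}
\begin{proof}
Let $f$ be a damped median mechanism. A phantom median lies between its extreme arguments. Permuting the reports of Stage $s$ leaves $y^s$ unchanged, and by \eqref{eq:damped} it then changes nothing. So $f$ is regular.

Suppose that an agent lies, and correct her report one stage at a time. When Stage $s$ is corrected, the location at that stage moves from some point $q$ of an interval to the projection $p$ of her true location onto that interval. Her cost at Stage $s$ falls by exactly $|p-q|$. By \eqref{eq:damped}, her cost at the other stages rises by at most $|p-q|$. So $f$ is strategy-proof.

Conversely, let $f$ be regular and strategy-proof. Consider first two instances $x,\tilde x$ that differ only in the report of Agent $i$ at Stage $s$, with outputs $y,\tilde y$. At each Stage $t\ne s$, permute the reports in both instances so that Agent $i$ holds the smallest one if $\tilde y^t\le y^t$, and the largest one otherwise. This changes neither output. Since $y^t$ and $\tilde y^t$ lie between the extreme reports, we now have
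\[
|x_i^t-y^t|-|x_i^t-\tilde y^t|=|y^t-\tilde y^t|\qquad(t\ne s).
\]
Strategy-proofness for Agent $i$ therefore gives
\begin{equation}\label{eq:single}
\sum_{t\ne s}|y^t-\tilde y^t|\le|x_i^s-\tilde y^s|-|x_i^s-y^s|\le|y^s-\tilde y^s|.
\end{equation}
The middle term is thus non-negative, so the map $x^s\mapsto y^s$ is strategy-proof. It is anonymous and unanimous by regularity, and is a phantom median by Fact~\ref{fact}.

Now let $x$ and $\tilde x$ differ arbitrarily at Stage $s$. Replace the entries of $x^s$ by $y^s$ one at a time. The phantom median does not move, so by \eqref{eq:single} the output remains $y$. Likewise, the output is $\tilde y$ when all agents report $\tilde y^s$ at Stage $s$. Finally, switch the agents from $y^s$ to $\tilde y^s$ one at a time. The location at Stage $s$ moves monotonically from $y^s$ to $\tilde y^s$, so summing \eqref{eq:single} over the switches gives \eqref{eq:damped}.
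\end{proof}

For online mechanisms regularity need not be assumed. It follows from the same two axioms as in the single-stage theorem.

\begin{theorem}\label{thm:charonline}
An online mechanism is anonymous, unanimous and strategy-proof if and only if it is a damped median mechanism. In that case the phantoms of Stage $t$ can be chosen to depend only on $T$ and the earlier facility locations $y^0,\dots,y^{t-1}$.
\end{theorem}
\begin{proof}
Regular mechanisms are anonymous and unanimous, so Theorem~\ref{thm:char} gives sufficiency. Let $f$ be online, anonymous, unanimous and strategy-proof.

We first show that lying does not help on any prefix of the stages. Suppose that Agent $i$ obtains $y$ by reporting $x_i$, and $\tilde y$ by reporting $\tilde x_i$. If her trajectory were $(x_i^1,\dots,x_i^t,\tilde y^{t+1},\dots,\tilde y^T)$, the truth would still give her $y^1,\dots,y^t$, while reporting $\tilde x_i$ would cost her nothing after Stage $t$. Hence
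\begin{equation}\label{eq:prefix}
\|x_i-y\|_{[t]}\le\|x_i-\tilde y\|_{[t]}\qquad\text{for every }t.
\end{equation}

Fix $t$ and a history $h$, that is, the reports of the stages before $t$. Let $z=(y^1,\dots,y^{t-1})$ be the resulting locations, and let $\varphi_h$ be the map $x^t\mapsto y^t$. Let $h_j$ arise from $h$ by replacing the reports of Agents $1,\dots,j$ by $z$, so that $h_0=h$. Each $h_j$ results in $z$. This follows by induction from \eqref{eq:prefix}, because at $h_j$ Agent $j$ could obtain cost zero by returning to $h_{j-1}$.

In $h_n$ all agents have the same history. So $\varphi_{h_n}$ is anonymous and unanimous, and it is strategy-proof by \eqref{eq:prefix}. By Fact~\ref{fact} it is a phantom median.

Suppose that $\varphi_{h_j}$ is a phantom median. We show that $\varphi_{h_{j-1}}=\varphi_{h_j}$. Fix the Stage $t$ reports of all agents except $j$. Let $p(v)$ and $q(v)$ be the locations chosen after $h_j$ and $h_{j-1}$, respectively, when Agent $j$ reports $v$. Then $p$ is the projection onto a closed interval $J$. Agent $j$ can switch between the two histories without affecting the earlier locations, so \eqref{eq:prefix} gives
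\[
|v-p(v)|\le|v-q(v')|\quad\text{and}\quad|v-q(v)|\le|v-p(v)|\qquad\text{for all }v,v'.
\]
Taking $v=q(v')$ in the first inequality shows that $q$ takes its values in $J$. The second then shows that $q=p$.

It follows that $\varphi_h=\varphi_{h_n}$ is a phantom median that depends on $h$ only through $z$. By induction over the stages $f$ is regular, and Theorem~\ref{thm:char} applies.
\end{proof}

\begin{example}
Let $n$ be even and $0\le\alpha\le1$, and let $y^t$ be the median of the reports $x^t$ and the extra point $\alpha y^{t-1}$. For $\alpha=1$ this is the optimal algorithm of \cite{kw}. If changing the reports of Stage $s$ moves $y^s$ by $\delta$, then it moves $y^{s+j}$ by at most $\alpha^j\delta$. Equality holds when, after Stage $s$, half of the agents are far to the left and half are far to the right. So the mechanism is strategy-proof for all $T$ exactly when $\sum_{j\ge1}\alpha^j\le1$, that is, when $\alpha\le1/2$. In particular, a strategy-proof mechanism may remember a report for ever.\qed
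\end{example}

We record two consequences for later use.

\begin{lemma}\label{lem:edit}
Let a damped median mechanism output $y$ on $x$.
\begin{enumerate}
\item[(a)] Replacing any report $x_i^t$ by $y^t$ does not change the output.
\item[(b)] If all reports at the stages outside $S$ are replaced by $0$, then the new output $\tilde y$ vanishes outside $S$ and satisfies $\|\tilde y-y\|_S\le\|y\|_{\bar S}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the location at Stage $t$ does not move, so by \eqref{eq:damped} nothing moves. For (b), first use (a) to replace all reports at each Stage $t\notin S$ by $y^t$. Then set these stages to $0$ one at a time. The step for Stage $t$ moves the location at that stage by $|y^t|$, and hence the others by at most $|y^t|$ in total.
\end{proof}

\section{The Online Setting}\label{sec:online}

We now show that memory cannot improve the competitive ratio. Neither anonymity nor unanimity is assumed in this section. Let
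\[
\mu=\min\{w(G):w(G)\ge W/2\}
\]
be the smallest weight of a weak majority. The \emph{weighted median} of $n$ points is the smallest of them such that the agents at or to the left of it weigh at least $W/2$. As a function of one agent's point, it is a projection onto a closed interval. The \emph{weighted median mechanism} places the facility at the weighted median in every stage, and is therefore strategy-proof.

\begin{theorem}\label{thm:online}
For all positive weights, the optimal ratio of deterministic online strategy-proof mechanisms is
\[
\max\Big\{1,\ \frac{W-\mu+2}{\mu}\Big\},
\]
and the weighted median mechanism attains it.
\end{theorem}

The lower bound starts from a group that is not too heavy, yet can keep the facility away from everybody else for a long time. The next lemma finds such a group, and holds for offline mechanisms too.

\begin{lemma}\label{lem:strong}
Let $f$ be strategy-proof and $\rho$-competitive with constant $\beta$, and let $N\le T$. After a translation of the line, there are a starting location with $|y^0|\le1$ and a set $G$ with $w(G)\in\{\mu,W-\mu\}$ such that the following holds when all agents outside $G$ report $0$ throughout. The menu of $G$ contains a trajectory $u$ with $\|u\|_{[N]}\ge N/2$, and for every $a$ the output $y=g(a)$ satisfies
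\begin{equation}\label{eq:comp}
V(y)+w(G)\|a-y\|+(W-w(G))\|y\|\le\rho\,(1+\mu\|a\|)+\beta.
\end{equation}
\end{lemma}
\begin{proof}
Start at $0$. Let a set of weight $\mu$ report $1$ throughout, and let its complement report $0$ throughout. The output $u$ satisfies $\sum_{t\le N}(|u^t|+|u^t-1|)\ge N$. If $\|u\|_{[N]}\ge N/2$, let $G$ be the first set. Otherwise let $G$ be the complement, and translate the line by $-1$. In both cases $w(G)\le\mu$, so the solution that is $0$ at every stage costs at most $1+\mu\|a\|$. This gives \eqref{eq:comp}.
\end{proof}

The idea is now that an online mechanism cannot make this group wait. If the facility responded only slowly when the group moved, the group would gain by announcing its move early. So there are many stages at which the response is immediate, and at these stages the group can lure the facility out for one stage and then call it back.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
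For the upper bound, let $y$ be the output of the weighted median mechanism, let $z$ be optimal, and put $\delta_t=|y^t-z^t|$. The agents at or beyond $y^t$, as seen from $z^t$, weigh at least $W/2$ and hence at least $\mu$. Each of them is $\delta_t$ closer to $y^t$ than to $z^t$, and every other agent is at most $\delta_t$ farther. Also $V(y)\le V(z)+2\sum_t\delta_t$. Therefore
\[
C(y)-C(z)\le(W-2\mu+2)\sum_t\delta_t\qquad\text{and}\qquad C(z)\ge\mu\sum_t\delta_t,
\]
which proves the upper bound.

For the lower bound, suppose that an online strategy-proof mechanism is $\rho$-competitive with constant $\beta$, and that $\gamma=W-\mu+2-\rho\mu$ is positive. Put
\[
\ell=\lceil2/W\rceil,\qquad K=(\rho+\beta+1)/\gamma,\qquad K'=K+\rho\mu K/\gamma .
\]
Let $N$ be large, let $T=N+\ell$, and take $G$, $g$ and $u$ from Lemma~\ref{lem:strong}. Call a trajectory $a$ \emph{obeyed} if $g(a)^t=a^t$ whenever $a^t\ne0$. Call a Stage $t\le N$ \emph{isolated} in $a$ if $a^t\ne0$ and $a^{t+1}=\dots=a^{t+\ell}=0$.

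\begin{proposition}\label{prop:spikes}
If $a$ is obeyed and $J$ is a set of stages isolated in $a$, then
\[
(W-\mu+2)\|a\|_J\le\rho\mu\|a\|+\rho+\beta+1.
\]
\end{proposition}
\begin{proof}
Let $y=g(a)$. The windows $\{t,\dots,t+\ell\}$ for $t\in J$ are disjoint. For $t\in J$, let $t'$ minimise $|y^{t'}|$ over $\{t+1,\dots,t+\ell\}$. The facility starts within distance $1$ of $0$, and in each window it visits $a^t$ and then $y^{t'}$. Hence
\[
V(y)\ge2\|a\|_J-2\sum_{t\in J}|y^{t'}|-1.
\]
At Stage $t\in J$ the agents contribute at least $(W-\mu)|a^t|$ to the social cost. In the next $\ell$ stages they all sit at $0$, and contribute at least $W\ell|y^{t'}|\ge2|y^{t'}|$. So $C(y)\ge(W-\mu+2)\|a\|_J-1$, and \eqref{eq:comp} gives the claim.
\end{proof}

We construct a trajectory $a$ stage by stage. For $s=1,\dots,N$, given $a^1,\dots,a^{s-1}$, let
\[
v_s=(a^1,\dots,a^{s-1},u^s,\dots,u^T)\qquad\text{and}\qquad o_s=g(v_s)^s .
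\]
Set $a^s=o_s$ if $|o_s|\ge1/8$ and $a$ has no non-zero entry in the preceding $\ell$ stages. Otherwise set $a^s=0$. For $s>N$ set $a^s=0$, and define $v_{N+1}$ by the same formula as $v_s$.

We claim that every report beginning with $(a^1,\dots,a^{s-1},o_s)$ receives the location $o_s$ at Stage $s$. Let $y=g(v_s)$ and $b=(a^1,\dots,a^{s-1},y^s,\dots,y^T)$. As the mechanism is online, $g(b)$ agrees with $y$ before Stage $s$. Lemma~\ref{lem:group} gives $\|b-g(b)\|\le\|b-y\|$, so $g(b)$ agrees with $b$ from Stage $s$ on. Thus $g(b)^s=o_s$. The entries of $b$ after Stage $s$ do not affect this location, which proves the claim.

By the claim $a$ is obeyed, and by construction all its non-zero stages are isolated. Proposition~\ref{prop:spikes} gives $\|a\|\le K$, so $a$ has at most $8K$ non-zero entries. Consequently $|o_s|\ge1/8$ for at most $8K(\ell+1)$ stages $s$. The trajectory $(a^1,\dots,a^{s-1},o_s,0,\dots,0)$ is obeyed as well. If $o_s\ne0$, then Proposition~\ref{prop:spikes} applies to it with $J=\{s\}$ and gives $|o_s|\le K'$. Altogether,
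\begin{equation}\label{eq:small}
\sum_{s=1}^N|o_s|\le N/8+8K(\ell+1)K'.
\end{equation}

On the other hand, let $U_s=\|v_s-g(v_s)\|$. Since $v_1=u$ is in the menu, $U_1=0$. The trajectories $v_s$ and $v_{s+1}$ differ only at Stage $s$, and $a^s\in\{0,o_s\}$. So Lemma~\ref{lem:group} gives
\[
U_{s+1}\le\|v_{s+1}-g(v_s)\|=U_s-|u^s-o_s|+|a^s-o_s|\le U_s-|u^s|+2|o_s|.
\]
Summing and using $U_{N+1}\ge0$, we obtain $\sum_{s\le N}|o_s|\ge\|u\|_{[N]}/2\ge N/4$. The constants $K$, $K'$ and $\ell$ do not depend on $N$, so this contradicts \eqref{eq:small} for large $N$.
\end{proof}

For unit weights we have $W=n$ and $\mu=\lceil n/2\rceil$. This proves the conjecture of \cite{kw} for online mechanisms.

\begin{corollary}\label{cor:online}
For unit weights, the optimal ratio of deterministic online strategy-proof mechanisms is $(n+4)/n$ for even $n$ and $(n+3)/(n+1)$ for odd $n$.
\end{corollary}

\section{The Offline Setting}\label{sec:offline}

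Throughout this section the agents have unit weights. Inequality \eqref{eq:damped} allows a stage to carry one other stage along with it. This suggests deciding the stages in pairs.

\begin{definition}
Let $n=2m$. Let $I^t$ be the closed interval between the $m$th and $(m+1)$st smallest reports of Stage $t$, and let $r^t$ be its right endpoint. Group the stages into pairs $\{1,2\},\{3,4\},\dots$, and write $t'$ for the partner of $t$. If $T$ is odd, put $T'=T$. The \emph{pair mechanism} places $y^t$ at the point of $I^t$ closest to $r^{t'}$.
\end{definition}

\begin{example}
Let $n=2$, $y^0=0$, $x^1=(0,1)$ and $x^2=(0,0)$. Following the right-hand median costs $3$, while the pair mechanism stays at $0$ and pays the optimal cost $1$. A disagreement that lasts for a whole pair does move it. For $x^1=x^2=(0,1)$ and $x^3=x^4=(0,0)$ it outputs $(1,1,0,0)$ and pays $4$, against an optimum of $2$.\qed
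\end{example}

\begin{theorem}\label{thm:pair}
For even $n$ and unit weights, the pair mechanism is regular, strategy-proof and $(n+2)/n$-competitive, and it has look-ahead $1$.
\end{theorem}
\begin{proof}
The claim about look-ahead is immediate. For $t\ne t'$, the location $y^t$ is the median of $x^t$ and the point $r^{t'}$. This is a phantom median, with $m-1$ further phantoms at each of $\pm\infty$. At an unpaired last stage the location is an order statistic, which is also a phantom median.

If $I^t$ and $I^{t'}$ intersect, then $y^t=y^{t'}=\min\{r^t,r^{t'}\}$. Otherwise $y^t$ and $y^{t'}$ are the facing endpoints of the two intervals. In both cases $|y^t-y^{t'}|$ is the distance between the intervals, and $y^{t'}$ is the projection of $y^t$ onto $I^{t'}$. So a change of $x^t$ moves $y^{t'}$ by at most as much as $y^t$, and it affects no further stage. By Theorem~\ref{thm:char} the mechanism is regular and strategy-proof.

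Some optimal solution $z$ has $z^t\in I^t$ for all $t$. Indeed, projecting $z^t$ onto $I^t$ over a distance $\delta$ saves the agents at least $2\delta$ and adds at most $2\delta$ to the movement. The agents' total cost is then the same under $y$ and $z$, and it is at least $m\sum_t|I^t|$, where $|I^t|$ denotes length.

Within a pair, $y$ moves no farther than $z$. Each stage is an endpoint of at most one of the remaining moves, and $|y^t-z^t|\le|I^t|$. Hence $V(y)\le V(z)+\sum_t|I^t|$, and $C(y)\le(1+1/m)\,C(z)$.
\end{proof}

We next show that no mechanism does better, however far it looks ahead. The main tool says that a group can cut a trajectory in its menu down to any set of stages that carries most of its norm, and still be nearly obeyed on that set. The proof is an alternating projection argument.

\begin{lemma}\label{lem:cut}
Let $f$ be strategy-proof, let $u$ be in the menu of a set $G$, and let $S\subseteq[T]$. There is a trajectory $a$ that vanishes outside $S$ and satisfies
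\[
\|a\|\ge\|u\|_S-\|u\|_{\bar S}\qquad\text{and}\qquad\|a-g(a)\|_S\le1 .
\]
\end{lemma}
\begin{proof}
Put $a_0=u_S$, $a_{j+1}=g(a_j)_S$ and $d_j=\|a_j-g(a_j)\|$. By Lemma~\ref{lem:group} we have $d_0\le\|u\|_{\bar S}$ and
\[
d_{j+1}\le\|a_{j+1}-g(a_j)\|=\|g(a_j)\|_{\bar S}=d_j-\|a_j-a_{j+1}\|.
\]
Hence $\sum_j\|a_j-a_{j+1}\|\le\|u\|_{\bar S}$. So every $a_j$ has norm at least $\|u\|_S-\|u\|_{\bar S}$, and $\|a_j-g(a_j)\|_S=\|a_j-a_{j+1}\|$ tends to $0$. Take $a=a_j$ for a large $j$.
\end{proof}

\begin{theorem}\label{thm:even}
For even $n$ and unit weights, every deterministic strategy-proof mechanism has ratio at least $(n+2)/n$.
\end{theorem}
\begin{proof}
Let $n=2m$, and let the mechanism be $\rho$-competitive with constant $\beta$. Let $N$ be a large multiple of $3$, let $T=N+2$, and take $G$, $g$ and $u$ from Lemma~\ref{lem:strong}. Here $w(G)=\mu=m$.

For $j\in\{0,1,2\}$, let $S_j$ consist of the stages not congruent to $j$ modulo $3$. From $S_0$ remove in addition one of the stages $T-1$ and $T$, choosing one with the smaller value of $|u^t|$. The removed stage lies in one of the three sets, and every other stage lies in two. Hence
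\[
\sum_{j=0}^2\big(\|u\|_{S_j}-\|u\|_{\bar S_j}\big)\ge\|u\|_{[N]}\ge N/2 .
\]
Let $S$ be a set whose term is at least $N/6$. Take $a$ from Lemma~\ref{lem:cut} and put $y=g(a)$. Then $\|a\|\ge N/6$ and $\|y\|_S\ge\|a\|-1$.

Every $t\in S$ has a neighbour $\nu(t)\in\{t-1,t+1\}$ in $\{0,\dots,T\}\setminus S$. The pairs $\{t,\nu(t)\}$ are distinct. Each stage in $\bar S$ occurs as $\nu(t)$ at most twice, and $0$ occurs at most once. Therefore
\[
V(y)\ge\sum_{t\in S}\big(|y^t|-|y^{\nu(t)}|\big)\ge\|y\|_S-2\|y\|_{\bar S}-1 .
\]
Since $a$ vanishes outside $S$, the agents pay
\[
m\|a-y\|+m\|y\|\ge m\|y\|_S+2m\|y\|_{\bar S}.
\]
Adding these bounds and using \eqref{eq:comp}, we get
\[
(m+1)(\|a\|-1)-1\le\rho\,(1+m\|a\|)+\beta .
\]
Letting $N\to\infty$ gives $\rho\ge(m+1)/m=(n+2)/n$.
\end{proof}

For odd $n$ look-ahead is of no use to regular mechanisms, and of little use to any others.

\begin{theorem}\label{thm:odd}
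Let $n\ge3$ be odd and let the agents have unit weights.
\begin{enumerate}
\item[(a)] Every regular deterministic strategy-proof mechanism has ratio at least $(n+3)/(n+1)$.
\item[(b)] Every deterministic strategy-proof mechanism has ratio at least $(n+5)/(n+3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n=2m+1$, so that the two bounds are $(m+2)/(m+1)$ and $(m+3)/(m+2)$. Let the mechanism be $\rho$-competitive with constant $\beta$.

(a) By Theorem~\ref{thm:char} we may use Lemma~\ref{lem:edit}. Start at $0$. At Stage $t$ put $k_t$ agents at $1$ and the others at $0$, where $k_t$ alternates between $m$ and $m+1$. The output $u$ lies in $[0,1]^T$. Reflecting the line about $1/2$ if necessary, we may assume that $\|u\|\ge T/2$. The numbers $k_t$ still alternate, and now $y^0\in\{0,1\}$.

Obtain $S$ from $[T]$ by removing a residue class modulo $3$ on which $u$ has the least norm. Replace all reports outside $S$ by $0$. By Lemma~\ref{lem:edit}(b), the new output $y\in[0,1]^T$ vanishes outside $S$ and has $\|y\|\ge\|u\|_S-\|u\|_{\bar S}\ge T/6$. By Lemma~\ref{lem:edit}(a), we can move each remaining report at $1$ to the facility location of its stage without changing the output. In the resulting instance, Stage $t$ has $k_t$ agents at $y^t$ and the others at $0$.

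Let $p$ be the sum of $y^t$ over the stages with $k_t=m+1$, and let $q$ be the sum over the other stages. A maximal run of consecutive stages in $S$ contains at most one stage with $k_t=m+1$. The facility is at $0$ just before and just after each run, except possibly at the two ends of the horizon. So $V(y)\ge2p-2$. The agents pay $mp+(m+1)q$. With $Z=(m+1)p+mq$, we obtain
\[
C(y)\ge(m+2)p+(m+1)q-2\ge\frac{m+2}{m+1}\,Z-2 .
\]
The solution that is $0$ at every stage costs at most $Z+1$, and $Z\ge T/6$. Letting $T\to\infty$ proves (a).

(b) We may assume that $\rho<(m+2)/(m+1)$. Let $y^0=0$ and $T=2N$ with $N$ odd, and let $S$ be the set of odd stages. Let $G$ consist of $m+1$ agents, and let the others report $0$ throughout. We first show that every $u$ in the menu of $G$ satisfies
\begin{equation}\label{eq:parity}
\|u\|_S-\|u\|_{\bar S}\le K,\qquad\text{where }K=\frac{m+2+\beta}{m+2-\rho(m+1)} .
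\end{equation}
Take $a$ from Lemma~\ref{lem:cut} and put $y=g(a)$. Every odd stage has two even neighbours in $\{0,\dots,T\}$, so $V(y)\ge2\|y\|_S-2\|y\|_{\bar S}$. The agents pay at least $m\|y\|_S+(2m+1)\|y\|_{\bar S}$. As $m\ge1$, and staying at $0$ costs $(m+1)\|a\|$, we get
\[
(m+2)(\|a\|-1)\le C(y)\le\rho(m+1)\|a\|+\beta .
\]
Thus $\|a\|\le K$, which implies \eqref{eq:parity}.

Now let $c$ equal $H>0$ in the first $N$ stages and $0$ afterwards. Put $u=g(c)$ and $d=\|c-u\|$. Since $N$ is odd, $\|c\|_S-\|c\|_{\bar S}=H$, and so \eqref{eq:parity} gives $d\ge H-K$. There are stages $s\le N<t$ with $|u^s-H|\le d/N$ and $|u^t|\le d/N$. Hence
\[
V(u)\ge|u^s|+|u^s-u^t|\ge2H-3d/N .
\]
Let $G$ keep reporting $c$, and let the other $m$ agents report $u$. By Lemma~\ref{lem:group}, applied to these $m$ agents, the output is still $u$. Its cost is $(m+1)d+V(u)$, whereas the solution $c$ costs $md+2H$. Therefore
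\[
(m+1-\rho m-3/N)\,d\le2(\rho-1)H+\beta .
\]
The coefficient of $d$ is positive for large $N$. Substitute $d\ge H-K$, divide by $H$, and let first $H$ and then $N$ tend to infinity. This gives $m+1-\rho m\le2(\rho-1)$, that is, $\rho\ge(m+3)/(m+2)$.
\end{proof}

The median mechanism is regular, so Corollary~\ref{cor:online} supplies the upper bounds for odd $n$. This completes Table~\ref{tab}.

\begin{corollary}
For unit weights, the optimal ratio of deterministic offline strategy-proof mechanisms is $1+2/n-O(1/n^2)$. For even $n$ it is exactly $(n+2)/n$, so the conjecture of \cite{kw} fails once one stage of look-ahead is allowed.
\end{corollary}

\section{The Weighted Problem with Look-ahead}\label{sec:look}

Charging $D$ per unit of movement is equivalent to giving each agent weight $1/D$. So a small total weight $W$ describes a facility that is expensive to move. Without incentives, a $2$-competitive online algorithm exists for every $W$ \cite{bansal}. By Theorem~\ref{thm:online}, the best deterministic online strategy-proof ratio instead grows like $1/W$. We now determine how much look-ahead is needed to remove this loss.

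A randomised mechanism is strategy-proof, or $\rho$-competitive, if the respective inequality holds for expected costs on fixed instances. It has look-ahead $L$ if this is so for every outcome of its random choices.

\begin{theorem}\label{thm:look}
For all positive weights and every integer $L\ge0$, there is a deterministic strategy-proof mechanism with look-ahead $L$ and ratio at most $27+32/(W(L+1))$. Every strategy-proof mechanism with look-ahead $L$, even a randomised one, has ratio at least $1/(3W(L+1))$.
\end{theorem}
\begin{proof}
For the upper bound let $B=\min\{\lfloor L/2\rfloor+1,\lceil1/W\rceil\}$, and let $z$ be an optimal solution. If $T<B$, the mechanism stays at $y^0$. The agents then pay at most $WT\cdot V(z)\le V(z)$ more than under $z$, so this is optimal.

Otherwise, fix a partition of $[T]$ into blocks of between $B$ and $2B-1$ consecutive stages. In each block, let $e_i$ be the smallest median of the reports of Agent $i$ in that block. Place the facility at the weighted median of $e_1,\dots,e_n$ throughout the block. This needs look-ahead $2B-2\le L$. An agent's cost in a block is a convex function of the location, minimised at her true $e_i$. The location is the projection of her reported $e_i$ onto an interval that she cannot influence. So the mechanism is strategy-proof.

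Consider a block of length $b$ with first stage $s$ and location $q$. Put $\delta=|q-z^s|$, and let $F$ be the agents' weighted cost in the block if the facility stays at $z^s$. Agents of total weight at least $W/2$ have $e_i$ at or beyond $q$ as seen from $z^s$, and each of them has at least $b/2$ reports there. So $F\ge Wb\delta/4$, and under the mechanism the agents pay at most $F+Wb\delta\le5F$ in the block.

Moreover, $F$ exceeds their cost under $z$ by at most $W(b-1)\le2$ times the movement of $z$ inside the block. Summing over the blocks gives $\sum F\le2C(z)$. The facility moves at most $V(z)+2\sum\delta\le C(z)+8\sum F/(WB)$. The total cost is therefore at most $(11+16/(WB))\,C(z)$. Since $1/(WB)\le1+2/(W(L+1))$, the upper bound follows.

For the lower bound, let the mechanism be $\rho$-competitive with constant $\beta$. Let $y^0=0$, and let $G$ contain all agents. The proof of Lemma~\ref{lem:group} shows that $\mathbb E\|a-g(a)\|\le\mathbb E\|a-g(\tilde a)\|$ for all $a$ and $\tilde a$. Fix $H>0$. For $s\in[T+1]$, let $v_s$ equal $0$ before Stage $s$ and $H$ from then on, and put $U_s=\mathbb E\|v_s-g(v_s)\|$. Comparing the report $v_s$ with the truth $v_{s+1}$ gives
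\[
U_{s+1}\le U_s-H+2\,\mathbb E|g(v_s)^s| .
\]
We have $U_{T+1}\ge0$, and $WU_1\le\rho H+\beta$ by competitiveness. So for large $T$, some Stage $s$ has $\mathbb E|g(v_s)^s|\ge H/3$.

Change $v_s$ to $0$ after Stage $s+L$. The location at Stage $s$ has the same distribution as before, so the expected movement is at least $H/3$. Staying at $0$ costs at most $W(L+1)H$. Hence $H/3\le\rho W(L+1)H+\beta$, and we let $H\to\infty$.
\end{proof}

\section{Discussion}

The results have a common explanation. Without payments, an agent can be charged for influencing other stages only through the facility's position, and inequality \eqref{eq:damped} says how much influence this can pay for. An online mechanism must often follow a group before it knows whether the group will stay, and so in the worst case a deterministic one does no better than the weighted median. A mechanism with look-ahead can check first. When movement is expensive, either strategy-proofness or online operation alone costs only a constant factor, while the two together cost a factor of order $1/W$.

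One entry of Table~\ref{tab} is not exact. For odd $n\ge3$ we do not know whether an offline mechanism that is not regular can beat $(n+3)/(n+1)$. By Theorem~\ref{thm:odd} it could gain at most $4/((n+1)(n+3))$. Our characterisations also leave out non-regular offline mechanisms, and online mechanisms that are not anonymous or not unanimous. The offline class is strictly richer than the regular one, as the block mechanism of Section~\ref{sec:look} shows. It would also be interesting to find the exact constants in Theorem~\ref{thm:look}, and to learn whether memory helps strategy-proof mechanisms in other metric spaces.

\end{document}
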